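# Lipschitzian Stability in Arbitrary Banach Spaces via Tangential Duality

Claude

*Autonomous unpublished manuscript*

In finite dimensions, the coderivative of a set-valued mapping at one point decides its Lipschitzian stability, gives the exact Lipschitzian bound, and obeys a chain rule. We establish these three facts for closed-graph mappings between arbitrary Banach spaces, with no normal compactness assumptions. For this purpose the dual space is enlarged to a locally compact cone in which it is dense. The principal tool is a polarity theorem between the resulting nonconvex normal cone and a tangency relation for *pairs* of convex sets. This cone is the limiting normal cone in finite dimensions. It is generated by Fréchet normals, for all closed sets, exactly in Asplund spaces, and its linear parts always form Ioffe's approximate normal cone. Chain rules and subdifferential estimates for marginal functions follow under pointbased qualification conditions and an assumption of inner semicontinuity type.

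## 1 Introduction

A closed-graph mapping $F$ between finite-dimensional spaces is Lipschitz-like around $(\bar x,\bar y)$ exactly when $D^*F(\bar x,\bar y)(0)=\{0\}$, and then

$$\operatorname{lip}F(\bar x,\bar y)=\|D^*F(\bar x,\bar y)\|;\tag{1.1}$$

see Mordukhovich [20] and Rockafellar and Wets [24, Theorem 9.40]. Together with coderivative calculus, this reduces the stability of a composite system to a computation at the reference point.

Mordukhovich and Nam [22] developed this approach for compositions and marginal functions in infinite dimensions. Their results, like the general theory in [21], meet three restrictions. The spaces must be Asplund, which excludes $L^1$, $L^\infty$, and $C[0,1]$. The criterion needs a separate condition, partial sequential normal compactness (PSNC). Finally, the coderivative splits into a mixed and a normal version. The general chain rule involves both, and (1.1) is obtained only for a finite-dimensional domain when their norms agree.

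Better proofs alone cannot restore (1.1). Let $\varphi$ be the distance function to the cube $\{x\in\ell^2\mid |x_n|\le 1/n\}$. At the origin it has the same subdifferential, singular subdifferential, and normal compactness properties as the zero function, yet its Lipschitzian bound is $1$. The subgradients $e_n$ at the points $e_n/n$ disappear in the weak\* limit.

We therefore complete $X^*$ to a cone $X^\sharp$ on which the support function of every bounded convex set $K$ has a continuous extension $\tau\mapsto\tau[K]$. Limits of nearby Fréchet normals would be of no use outside Asplund spaces, so we define normals by polarity. Write $K\preceq L$ if, up to a first-order error, each displacement from $K$ of a point of $\Omega$ near $\bar x$ can be compensated by one from $-L$. Let $N^\sharp(\bar x;\Omega)$ consist of those $\tau$ that respect this relation. Our main theorem is that no information is lost:

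$$K\preceq L\iff\tau[K]\le\tau[L]\ \text{ for all }\tau\in N^\sharp(\bar x;\Omega).\tag{1.2}$$

The limiting normal cone is nonconvex, so it is not the polar of any set of tangent vectors. We show that it is the polar of the tangent pairs. The corresponding coderivative $D^\sharp$ satisfies, for closed-graph mappings between any Banach spaces,

$$F\text{ is Lipschitz-like}\iff D^\sharp F(0)=\{0\},\qquad \operatorname{lip}F=\|D^\sharp F\|.\tag{1.3}$$

It also obeys chain and sum rules of the finite-dimensional form. In separable Asplund spaces it determines the normal coderivative, the mixed coderivative, and the PSNC property.

Let us indicate the closest earlier work. Exact formulas using a whole neighborhood are known through Fréchet coderivatives in Asplund spaces [21, Theorem 4.7] and through slopes in complete metric spaces [13]. In general Banach spaces, Ioffe [12] and Jourani and Thibault [15] gave pointbased sufficient conditions under compactness assumptions. Recent work on value functions includes direct Lipschitz estimates by Long et al. [18] and a directional calculus in Asplund spaces by Mao and Ye [19].

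Particular tangent pairs have a long history. They occur in Clarke's tangent cone [6], the compactly epi-Lipschitzian sets of Borwein and Strójwas [2], the uniform tangent sets and correcting sets of [17, 1], and the discriminating domains of differential games [4]. We use the algebra of convex sets due to Rådström [23] and Hörmander [10], and Kakutani's lattice method [16]. To our knowledge, the polarity (1.2) and the resulting calculus are new.

The approach has costs. In general $X^\sharp$ is not a vector space, and its addition is set-valued. An inner semicontinuity type assumption remains in the chain rule, as it must even in finite dimensions.

Section 2 constructs $X^\sharp$. Section 3 proves (1.2) and compares the new normals with Fréchet normals. Section 4 proves (1.3) and treats constraint systems. Section 5 contains the calculus, and Section 6 applies it to marginal functions.

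## 2 Preliminaries

All spaces are real Banach spaces, products carry the maximum norm, and $\mathbb B$ is the closed unit ball. Cones contain the origin. The *Fréchet normal cone* $\widehat N(\bar x;\Omega)$ consists of the $x^*$ with $\langle x^*,x-\bar x\rangle\le o(\|x-\bar x\|)$ for $x\in\Omega$.

A mapping $F\colon X\rightrightarrows Y$ is *Lipschitz-like* around $(\bar x,\bar y)\in\operatorname{gph}F$ with modulus $\ell$ if there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that

$$F(u)\cap V\subset F(x)+\ell\|u-x\|\mathbb B\quad\text{for all }u,x\in U.$$

The infimum of such $\ell$ is $\operatorname{lip}F(\bar x,\bar y)\in[0,\infty]$.

For a closed-graph mapping between Asplund spaces, consider sequences $(x_k^*,-y_k^*)\in\widehat N((x_k,y_k);\operatorname{gph}F)$ with $(x_k,y_k)\to(\bar x,\bar y)$. The *normal coderivative* $D_N^*F(\bar x,\bar y)(y^*)$ collects the weak\* limits of $x_k^*$ when $y_k^*\to y^*$ weak\*. The *mixed coderivative* $D_M^*F(\bar x,\bar y)(y^*)$ does so when $y_k^*\to y^*$ in norm. The mapping is *PSNC* if $\|x_k^*\|\to0$ whenever $x_k^*\to0$ weak\* and $\|y_k^*\|\to0$.

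Besides Ekeland's principle and convex subdifferential calculus, we use the following known facts.

**(A)** Let $X$ be Asplund, let $\Omega$ be closed, and let a convex Lipschitzian function $f$ attain its minimum over $\Omega$ at $u_0$. For each $\varepsilon>0$ there are $u\in\Omega$ and $v\in X$, both within $\varepsilon$ of $u_0$, with $0\in\partial f(v)+\widehat N(u;\Omega)+\varepsilon\mathbb B$ [21, Theorem 2.33].

**(B)** A non-Asplund space has an equivalent *rough* norm: for some $c>0$ and every $u$,
$$\limsup_{h\to0}\frac{\|u+h\|+\|u-h\|-2\|u\|}{\|h\|}\ge c;$$
see [8, Theorem I.5.3].

Let $\mathcal K(X)$ be the family of nonempty bounded convex subsets of $X$, and put $|K|:=\sup_{k\in K}\|k\|$. Identify $x^*\in X^*$ with the function

$$K\mapsto x^*[K]:=\sup_{k\in K}\langle x^*,k\rangle .$$

The *completed dual* $X^\sharp$ is the closure of $X^*$ in $\mathbb R^{\mathcal K(X)}$ with the product topology. For $\tau\in X^\sharp$ and $\lambda\in\mathbb R$ put $\|\tau\|:=\tau[\mathbb B]$ and $(\lambda\tau)[K]:=\tau[\lambda K]$. The *linear part* $\tau^\flat\in X^*$ is given by $\langle\tau^\flat,x\rangle:=\tau[\{x\}]$.

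A bounded linear operator $A\colon X\to Y$ induces the continuous extension $A^\sharp\colon Y^\sharp\to X^\sharp$ of $A^*$, defined by $(A^\sharp\eta)[K]:=\eta[AK]$. In particular, $\omega\in(X\times Y)^\sharp$ has *components* $\omega_X$ and $\omega_Y$ induced by the inclusions of the factors, and $\|\omega\|=\|\omega_X\|+\|\omega_Y\|$.

**Lemma 2.1 (the completed dual).**

(i) *Each $\tau\in X^\sharp$ is monotone, additive, and positively homogeneous on $\mathcal K(X)$. Moreover, $|\tau[K]|\le\|\tau\|\,|K|$ and $\tau[\operatorname{co}(K\cup L)]=\max\{\tau[K],\tau[L]\}$.*

(ii) *The sets $\{\tau\mid\|\tau\|\le r\}$ and $\Sigma:=\{\tau\mid\|\tau\|=1\}$ are compact.*

(iii) *If a net $x_i^*$ converges to $\tau$ and $\|x_i^*-u_i^*\|\to0$, then $u_i^*\to\tau$. The topology induced on $X^*$ is the norm topology. If $\dim X<\infty$, then $X^\sharp=X^*$.*

**Proof.** The properties in (i) hold on $X^*$ and pass to limits. Tychonoff's theorem then gives (ii). The first claim in (iii) follows from $|x^*[K]-u^*[K]|\le|K|\,\|x^*-u^*\|$.

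Suppose $x_i^*\to x^*\in X^*$ in $X^\sharp$. Then $x_i^*\to x^*$ weak\*, and
$$\operatorname{dist}(x_i^*,\mathbb Rx^*)=x_i^*[\mathbb B\cap\ker x^*]\to0.$$
Hence $x_i^*\to x^*$ in norm. The last claim holds because weak\* and norm convergence agree in finite dimensions. △

Let $\tau_1\oplus\tau_2$ be the set of limits of $x_i^*+u_i^*$ over all nets in $X^*$ with $x_i^*\to\tau_1$ and $u_i^*\to\tau_2$. By continuity and Lemma 2.1(iii), each $\tau\in\tau_1\oplus\tau_2$ satisfies

$$\begin{gathered}\|\tau\|\le\|\tau_1\|+\|\tau_2\|,\qquad \tau^\flat=\tau_1^\flat+\tau_2^\flat,\qquad A^\sharp\tau\in A^\sharp\tau_1\oplus A^\sharp\tau_2,\\ \tau_2=0\Rightarrow\tau=\tau_1,\qquad \tau=0\Rightarrow\tau_2=-\tau_1.\end{gathered}\tag{2.1}$$

Put $h_{K,L}(\tau):=\tau[K]-\tau[L]$. By Lemma 2.1(i),

$$\max\{h_{K,L},h_{K',L'}\}=h_{M,\,L+L'}\quad\text{with}\quad M:=\operatorname{co}\big((K+L')\cup(K'+L)\big).\tag{2.2}$$

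**Lemma 2.2 (separation by pairs of convex sets).** *The functions $h_{K,L}$ are dense in $C(\Sigma)$. If $N\subset\Sigma$ is closed, $\tau\in\Sigma\setminus N$, and $\gamma<1$, then some $h=h_{K,L}$ satisfies $h\le1$ on $\Sigma$, $h\le0$ on $N$, and $h(\tau)>\gamma$.*

**Proof.** By (2.2) these functions form a vector lattice. It contains the constants and separates the points of $\Sigma$, so the lattice Stone–Weierstrass theorem gives density. Take a continuous $f\colon\Sigma\to[0,1]$ with $f(\tau)=1$ and $f=0$ on $N$. Approximate $f-\varepsilon$ within $\varepsilon$, where $2\varepsilon<1-\gamma$. △

## 3 Tangential Duality

**Definition 3.1 (tangent pairs and completed normals).** Let $\bar x\in\Omega\subset X$ and $K,L\in\mathcal K(X)$. We write $K\preceq L$ *for $\Omega$ at $\bar x$* if for every $\varepsilon>0$ there is $\delta>0$ such that

$$u+tK\subset\Omega+t(L+\varepsilon\mathbb B)\quad\text{whenever }u\in\Omega,\ \|u-\bar x\|<\delta,\ 0<t<\delta.\tag{3.1}$$

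The *completed normal cone* is

$$N^\sharp(\bar x;\Omega):=\{\tau\in X^\sharp\mid\tau[K]\le\tau[L]\text{ whenever }K\preceq L\}.$$

This is a closed cone. Neither construction changes if $\Omega$ is replaced by its closure or the norm by an equivalent one. The relation $\{v\}\preceq\{0\}$ says that $v$ is a Clarke tangent vector.

**Lemma 3.2 (algebra of tangent pairs).**

(i) *If $K\subset\operatorname{cl}L$, or if $K\preceq L+\varepsilon\mathbb B$ for all $\varepsilon>0$, then $K\preceq L$.*

(ii) *If $K\preceq L$, then $\lambda K\preceq\lambda L$ for $\lambda>0$, and $K+M\preceq L+M$.*

(iii) *If $K\preceq L$ and $L\preceq M$, then $K\preceq M$.*

(iv) *If $K\preceq L$ and $K'\preceq L$, then $\operatorname{co}(K\cup K')\preceq L$.*

(v) *If $K+M\preceq L+M$, then $K\preceq L$.*

**Proof.** Assertions (i) and (ii) are immediate. In (3.1), the point $u'\in\Omega$ with $u+tk\in u'+t(L+\varepsilon\mathbb B)$ satisfies $\|u'-u\|\le t(|K|+|L|+\varepsilon)$. After reducing $\delta$, we may therefore apply a second tangency relation at $u'$. This proves (iii).

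For (iv), take $\theta k+(1-\theta)k'$ with $0<\theta<1$. Apply the first relation at $u$ with step $\theta t$, and the second at the resulting point with step $(1-\theta)t$. Convexity of $L$ gives
$$u+t\big(\theta k+(1-\theta)k'\big)\in\Omega+t(L+\varepsilon\mathbb B).$$

For (v), we show $nK+M\preceq nL+M$ by induction. Convexity and (ii) give the step
$$(n+1)K+M\preceq nK+L+M\preceq(n+1)L+M.$$
Dividing by $n$ yields $K\preceq L+(2|M|/n)\mathbb B$, and (i) applies. △

**Theorem 3.3 (polarity).** *For any $\bar x\in\Omega\subset X$ and $K,L\in\mathcal K(X)$, the equivalence (1.2) holds. No other closed cone in $X^\sharp$ has this property.*

**Proof.** Let $\mathcal T:=\{h_{K',L'}\mid K'\preceq L'\}$. This family contains $0$ and is stable under positive multiples. By (2.2) and Lemma 3.2(ii),(iv), it is stable under finite maxima. We first check that

$$h_{K,L}\le h\text{ on }\Sigma\text{ for some }h\in\mathcal T\quad\Longrightarrow\quad K\preceq L.\tag{3.2}$$

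Indeed, let $h=h_{K',L'}$ with $K'\preceq L'$. The Hahn–Banach theorem gives $K+L'\subset\operatorname{cl}(K'+L)$. Hence $K+L'\preceq K'+L\preceq L+L'$, and we cancel $L'$ by Lemma 3.2(v).

Now suppose $h_{K,L}\le0$ on $N^\sharp(\bar x;\Omega)$, and fix $\varepsilon>0$. The compact set $C:=\{\tau\in\Sigma\mid h_{K,L}(\tau)\ge\varepsilon\}$ contains no normal. It is therefore covered by finitely many sets $\{h_j>0\}$ with $h_j\in\mathcal T$. The function $h:=\max\{0,h_1,\dots,h_n\}$ belongs to $\mathcal T$ and is positive on $C$. For large $c$,
$$h_{K,L+\varepsilon\mathbb B}=h_{K,L}-\varepsilon\le ch\quad\text{on }\Sigma.$$
By (3.2), $K\preceq L+\varepsilon\mathbb B$, and so $K\preceq L$. The opposite implication holds by definition. Uniqueness follows from Lemma 2.2. △

**Proposition 3.4 (basic properties of completed normals).**

(i) *If $x_i\to\bar x$ in $\Omega$, $\tau_i\in N^\sharp(x_i;\Omega)$, and $\tau_i\to\tau$ along a net, then $\tau\in N^\sharp(\bar x;\Omega)$.*

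(ii) *$\widehat N(\bar x;\Omega)\subset N^\sharp(\bar x;\Omega)$.*

(iii) *For closed $\Omega$, one has $N^\sharp(\bar x;\Omega)=\{0\}$ if and only if $\bar x\in\operatorname{int}\Omega$.*

(iv) *For convex $\Omega$, one has $N^\sharp(\bar x;\Omega)=\{\tau\mid\tau[(\Omega-\bar x)\cap\mathbb B]=0\}$.*

(v) *The components of a normal to $\Omega_1\times\Omega_2$ are normals to $\Omega_1$ and $\Omega_2$.*

**Proof.** (i) If $K\preceq L$ at $\bar x$ and $\varepsilon>0$, then $K\preceq L+\varepsilon\mathbb B$ at all nearby points of $\Omega$. Thus eventually $\tau_i[K]\le\tau_i[L]+\varepsilon\|\tau_i\|$. Pass to the limit.

(ii) Let $x^*$ be a Fréchet normal, $K\preceq L$, and $k\in K$. For small $t$, the set $\Omega$ meets $\bar x+t(k-L+\varepsilon\mathbb B)$. Letting $t\downarrow0$ gives $\langle x^*,k\rangle\le x^*[L]+\varepsilon\|x^*\|$.

(iii) By Theorem 3.3, the cone is trivial exactly when $\mathbb B\preceq\{0\}$. This holds at interior points. Conversely, assume it holds, and let $x$ be near $\bar x$ with $d:=\operatorname{dist}(x,\Omega)>0$. Choose $u\in\Omega$ with $t:=\|x-u\|<2d$. Then (3.1) with $\varepsilon=1/2$ gives $d\le t/2<d$, a contradiction.

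(iv) Put $K_0:=(\Omega-\bar x)\cap\mathbb B$. The identity
$$u+tk=\big[(1-t)u+t(\bar x+k)\big]+t(u-\bar x)$$
shows that $K_0\preceq\{0\}$. Since $0\in K_0$, all normals vanish on $K_0$. Conversely, if $K\preceq L$, then (3.1) at $u=\bar x$ gives $tK\subset K_0+t(L+\varepsilon\mathbb B)$ for small $t$. Apply any $\tau$ with $\tau[K_0]=0$.

(v) If $K\preceq L$ for $\Omega_1$, then $K\times\{0\}\preceq L\times\{0\}$ for the product. The same holds for $\Omega_2$. △

The next lemma detects normals by convex minimization. Its auxiliary function adapts the mean value technique of Clarke and Ledyaev [7].

**Lemma 3.5 (normals via convex minimization).** *Let $\tau\in N^\sharp(\bar x;\Omega)\cap\Sigma$, let $W$ be a neighborhood of $\tau$ in $X^\sharp$, and let $\delta>0$. There are $\varepsilon\in(0,\delta)$ and a convex, 1-Lipschitzian, bounded below function $\psi$ on $X$ such that*

$$\operatorname{dist}(v,\Omega)\le\varepsilon,\quad\psi(v)\le\inf_\Omega\psi+\varepsilon\quad\Longrightarrow\quad\|v-\bar x\|<\delta,\quad-\partial\psi(v)\subset W.$$

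**Proof.** Choose $\gamma\in(0,1)$ and an open neighborhood $O$ of $\tau$ in $\Sigma$ with $[\gamma,1]O\subset W$. Take $h=h_{K,L}$ from Lemma 2.2 with $N=\Sigma\setminus O$. Since $h(\tau)>\gamma$, the relation $K\preceq L+\gamma\mathbb B$ fails. Hence there is $\beta>0$ for which we can find $u_0\in\Omega$ arbitrarily close to $\bar x$, arbitrarily small $t>0$, and $k\in K$ with

$$\operatorname{dist}(u,u_0+tM)\ge(\gamma+\beta)t\quad\text{for all }u\in\Omega,\qquad M:=k-L.$$

Put
$$q(v,s):=\operatorname{dist}(v,u_0+sM)-\gamma s,\qquad\psi(v):=\min_{0\le s\le t}q(v,s).$$
The function $q$ is jointly convex. Thus $\psi$ is convex and 1-Lipschitzian, with $\psi\ge-\gamma t$ and $\psi(u_0)\le0$.

Take $\varepsilon<\beta t/2$, and let $v$ satisfy the hypotheses. Then $\psi(v)\le\varepsilon$, so $\|v-u_0\|\le t(|K|+|L|+\gamma)+\varepsilon$. This gives $\|v-\bar x\|<\delta$ for a suitable choice of $u_0$, $t$, and $\varepsilon$.

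Since $q(v,t)\ge\beta t-\varepsilon>\varepsilon$, the minimum defining $\psi(v)$ is attained at some $s<t$. For $m\in M$ and $0<r\le t-s$ we have $sM+rm\subset(s+r)M$, whence $\psi(v+rm)\le\psi(v)-\gamma r$. Each $v^*\in-\partial\psi(v)$ therefore satisfies $\langle v^*,m\rangle\ge\gamma$ on $M$, and so $h(v^*)\ge\gamma$. It follows that $\gamma\le\|v^*\|\le1$ and $v^*/\|v^*\|\in O$. △

**Theorem 3.6 (completed normals and Asplund spaces).** *The following are equivalent.*

(a) *$X$ is Asplund.*

(b) *For every closed $\Omega\subset X$ and $\bar x\in\Omega$, with closures taken in $X^\sharp$,*
$$N^\sharp(\bar x;\Omega)=\bigcap_{\delta>0}\operatorname{cl}\bigcup_{u\in\Omega,\ \|u-\bar x\|<\delta}\widehat N(u;\Omega).\tag{3.3}$$

(c) *Every nonempty proper closed subset of $X$ has, at some point, a nonzero completed normal belonging to $X^*$.*

**Proof.** (a)⇒(b). The inclusion "$\supset$" follows from Proposition 3.4(i),(ii). Given a unit normal $\tau$, take $W,\delta,\psi,\varepsilon$ as in Lemma 3.5. By Ekeland's principle, some $u_0\in\Omega$ with $\psi(u_0)<\inf_\Omega\psi+\varepsilon/2$ minimizes $\psi+(\varepsilon/2)\|\cdot-u_0\|$ over $\Omega$.

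Fact (A), with tolerance $\varepsilon/2$, gives $u^*\in\widehat N(u;\Omega)$ and $v^*\in-\partial\psi(v)$ with $\|u^*-v^*\|\le\varepsilon$. Here $u$ and $v$ are within $\varepsilon/2$ of $u_0$. By the lemma, $v^*\in W$ and $\|u-\bar x\|<2\delta$. As $W$ and $\delta$ shrink, $u^*\to\tau$ by Lemma 2.1(iii).

(b)⇒(c). Apply (3.3) at a boundary point and use Proposition 3.4(ii),(iii).

(c)⇒(a). Suppose $X$ is not Asplund, and use the rough norm from (B). Let a unit functional $x^*$ be a completed normal to $\Omega:=\{x\mid\|x\|\ge1\}$ at some point. Fix $0<\eta<1/4$ with $8\eta<c$.

Apply Lemma 3.5 with $W\cap X^*\subset x^*+(\eta/2)\mathbb B$. Choose $u\in\Omega$ with $\psi(u)<\inf_\Omega\psi+\varepsilon$ that minimizes $\psi+(\eta/2)\|\cdot-u\|$ over $\Omega$. For $x\in\Omega$ near $u$ and $v^*\in-\partial\psi(x)$, we have $v^*\in W$ and
$$\langle v^*,x-u\rangle\le\psi(u)-\psi(x)\le(\eta/2)\|x-u\|.$$
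Consequently

$$\langle x^*,x-u\rangle\le\eta\|x-u\|\quad\text{for }x\in\Omega\text{ near }u.\tag{3.4}$$

This forces $\|u\|=1$. Testing (3.4) with $x=u+s(u+e)$, for unit vectors $e$ and small $s>0$, gives $\langle x^*,u\rangle\le2\eta-1\le-1/2$. Now test it with $x=(u\pm h)/\|u\pm h\|$, multiply by $\|u\pm h\|$, and add. We obtain
$$\|u+h\|+\|u-h\|-2\le8\eta\|h\|$$
for small $h$, contrary to roughness. △

By Theorem 3.6, one cannot dispense with the new elements of $X^\sharp$ outside Asplund spaces, even by using all nearby points. In finite dimensions we obtain a statement about classical objects only.

**Corollary 3.7 (limiting normals as polars).** *For closed $\Omega\subset\mathbb R^n$, the limiting normal cone equals $N^\sharp(\bar x;\Omega)$. It thus consists exactly of the $x^*$ with $x^*[K]\le x^*[L]$ for every tangent pair $K\preceq L$.*

For example, let $\Omega$ be the union of the coordinate axes in $\mathbb R^2$. Its Clarke tangent cone at the origin is trivial. However, the two diagonals $K,L$ of the square $[-1,1]^2$ satisfy $K\preceq L\preceq K$. The resulting equation $|x_1^*+x_2^*|=|x_1^*-x_2^*|$ describes the limiting normal cone.

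## 4 Robust Lipschitzian Stability

Define the *completed coderivative* $D^\sharp F(\bar x,\bar y)\colon Y^\sharp\rightrightarrows X^\sharp$ by

$$D^\sharp F(\bar x,\bar y)(\eta):=\{\omega_X\mid\omega\in N^\sharp((\bar x,\bar y);\operatorname{gph}F),\ \omega_Y=-\eta\}.$$

Its norm is the supremum of $\|\xi\|$ over $\xi\in D^\sharp F(\bar x,\bar y)(\eta)$ with $\|\eta\|\le1$. We omit reference points when they are clear. For a function $\varphi$ finite at $\bar x$, put $E_\varphi(x):=\{\alpha\in\mathbb R\mid\alpha\ge\varphi(x)\}$ and

$$\partial^\sharp\varphi(\bar x):=D^\sharp E_\varphi(\bar x,\varphi(\bar x))(1),\qquad\partial^\sharp_\infty\varphi(\bar x):=D^\sharp E_\varphi(\bar x,\varphi(\bar x))(0).$$

**Theorem 4.1 (pointbased criterion and exact bound).** *Let $X$ and $Y$ be arbitrary Banach spaces.*

(i) *Let the graph of $F\colon X\rightrightarrows Y$ be closed around $(\bar x,\bar y)$. Then $F$ is Lipschitz-like around this point if and only if $D^\sharp F(\bar x,\bar y)(0)=\{0\}$. Moreover,*
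$$\operatorname{lip}F(\bar x,\bar y)=\|D^\sharp F(\bar x,\bar y)\|,$$
*and the supremum on the right is attained when finite.*

(ii) *Let $\varphi$ be finite at $\bar x$ and lower semicontinuous (l.s.c.) around it. Then $\varphi$ is Lipschitz continuous around $\bar x$ if and only if $\partial^\sharp_\infty\varphi(\bar x)=\{0\}$. In this case $\operatorname{lip}\varphi(\bar x)=\max\{\|\xi\|\mid\xi\in\partial^\sharp\varphi(\bar x)\}$.*

**Proof.** We claim that, for $0\le\ell<\infty$,

$$\operatorname{lip}F(\bar x,\bar y)\le\ell\iff\mathbb B_X\times\{0\}\preceq\{0\}\times\ell\mathbb B_Y\ \text{ for }\operatorname{gph}F.\tag{4.1}$$

The implication "$\Rightarrow$" is immediate from the definitions. For the converse we use the Graves iteration [9]. Fix $\varepsilon\in(0,1)$, a graph point $(x_0,y_0)$ near $(\bar x,\bar y)$, and $x$ near $\bar x$. As long as $t_j:=\|x-x_j\|>0$, condition (3.1) gives $(x_{j+1},y_{j+1})\in\operatorname{gph}F$ with

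$$t_{j+1}\le\varepsilon t_j,\qquad\|y_{j+1}-y_j\|\le(\ell+\varepsilon)t_j.$$

If the initial points are close enough to the reference ones, all iterates remain where (3.1) applies. They reach or converge to $(x,y)\in\operatorname{gph}F$ with
$$\|y-y_0\|\le\frac{\ell+\varepsilon}{1-\varepsilon}\,\|x-x_0\|.$$
This proves (4.1).

By Theorem 3.3, the right side of (4.1) means that $\|\omega_X\|\le\ell\|\omega_Y\|$ for all normals $\omega$. This proves the exact formula and the necessity of $D^\sharp F(0)=\{0\}$. If the latter condition holds, then $\omega_Y\ne0$ on the compact set of unit normals. The continuous ratio $\|\omega_X\|/\|\omega_Y\|$ is therefore bounded there and attains its maximum, unless that set is empty and the norm is zero. This proves (i).

For (ii), suppose $E_\varphi$ is Lipschitz-like with modulus $\ell$. Then $\varphi(x)\le\varphi(\bar x)+\ell\|x-\bar x\|$ near $\bar x$, so $\varphi$ is continuous at $\bar x$. It is consequently Lipschitzian near $\bar x$ with modulus $\ell$. The converse is clear. Nonzero normals to the epigraph exist by Proposition 3.4(iii). Their last components are nonpositive because $\{(0,1)\}\preceq\{0\}$. Thus (i) gives (ii). △

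The next result shows how the classical constructions arise from $D^\sharp$.

**Proposition 4.2 (normal and mixed coderivatives).** *Let $F$ be a closed-graph mapping between separable Asplund spaces. At each graph point,*

$$D_N^*F(y^*)=\{\xi^\flat\mid\xi\in D^\sharp F(\eta),\ \eta^\flat=y^*\},\qquad D_M^*F(y^*)=\{\xi^\flat\mid\xi\in D^\sharp F(y^*)\}.$$

*The mapping is PSNC if and only if $\xi=0$ is the only element of $D^\sharp F(0)$ with $\xi^\flat=0$.*

**Proof.** A weak\* convergent sequence of Fréchet normals at points tending to the reference point is bounded. It therefore has cluster points in the completed normal cone. Their components have the corresponding weak\* limits as linear parts, and their norms are cluster values of the norms.

Conversely, (3.3) represents a completed normal as the limit of a bounded net of Fréchet normals. Along this net the components converge weak\* and their norms converge. A component whose limit lies in the ordinary dual converges in norm, by Lemma 2.1(iii). Bounded subsets of the duals are weak\* metrizable, so we can select a sequence with the same properties. All three assertions follow. △

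The two conditions of the classical criterion thus combine into $D^\sharp F(0)=\{0\}$. Polarity also explains what the mixed condition means without PSNC.

**Corollary 4.3 (geometry of the mixed condition).** *In the setting of Proposition 4.2, $D_M^*F(0)=\{0\}$ if and only if for each $v\in X$ and $\varepsilon>0$ there is $\ell\ge0$ with $\{(v,0)\}\preceq\varepsilon\mathbb B_X\times\ell\mathbb B_Y$ for $\operatorname{gph}F$.*

**Proof.** The relation means that $\langle\omega_X^\flat,v\rangle\le\varepsilon\|\omega_X\|+\ell\|\omega_Y\|$ for all normals. Taking $\omega_Y=0$ proves the "if" part. Conversely, the unit normals with $\langle\omega_X^\flat,v\rangle\ge\varepsilon\|\omega_X\|$ form a compact set. The mixed condition ensures that $\omega_Y\ne0$ there, so a large $\ell$ works. △

Next consider the constraint system

$$\Phi(z):=\{y\in Y\mid g(y)+z\in\Lambda\}.\tag{4.2}$$

Here $\Lambda\subset Z$ is closed, $g\colon Y\to Z$ is strictly differentiable at $\bar y$ with derivative $A$, and $\bar z:=g(\bar y)\in\Lambda$.

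**Theorem 4.4 (exact bound for constraint systems).** *In arbitrary Banach spaces, with $\min\emptyset=\infty$,*

$$\frac1{\operatorname{lip}\Phi(0,\bar y)}=\min\{\|A^\sharp\eta\|\mid\eta\in N^\sharp(\bar z;\Lambda),\ \|\eta\|=1\}.$$

**Proof.** By (4.1) and Theorem 3.3, it suffices to show that $\mathbb B_Z\times\{0\}\preceq\{0\}\times\ell\mathbb B_Y$ for $\operatorname{gph}\Phi$ is equivalent to $\mathbb B_Z\preceq\ell A\mathbb B_Y$ for $\Lambda$.

Assume the latter. Take $(z,y)\in\operatorname{gph}\Phi$ near $(0,\bar y)$, $b\in\mathbb B_Z$, and small $t$. For some $v\in\ell\mathbb B_Y$, the point $g(y)+z+tb-tAv$ is within $\varepsilon t$ of $\Lambda$. By strict differentiability, $g(y-tv)+z+tb$ is within $2\varepsilon t$ of $\Lambda$. Correcting the parameter by this error gives the former relation.

Conversely, for $w\in\Lambda$ near $\bar z$, apply the former relation at the graph point $(w-\bar z,\bar y)$. It yields $v\in\ell\mathbb B_Y$ and a graph point $(z',y')$ within $\varepsilon t$ of $(w-\bar z+tb,\bar y-tv)$. For small $t$, the point $g(y')+z'\in\Lambda$ is within $(2+\|A\|)\varepsilon t$ of $w+tb-tAv$. △

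We evaluate this formula for infinitely many nonconvex constraints, such as complementarity conditions. Linear inequality systems were treated by Cánovas et al. [3].

**Corollary 4.5 (infinite nonconvex systems).** *In (4.2), let $Y$ be reflexive and $Z=\ell^\infty(T;\mathbb R^m)$, with $T$ any set and $\mathbb R^m$ Euclidean. Let $\Lambda=\{z\in Z\mid z_t\in\Lambda_t\text{ for all }t\}$ with closed $\Lambda_t$. Denote by $A_t$ the components of $A$, and put*

$$\gamma(\delta):=\inf\Big\{\Big\|\sum_{t\in I}A_t^*\lambda_t\Big\|\ \Big|\ I\subset T\text{ finite},\ \sum_{t\in I}|\lambda_t|=1,\ \lambda_t\in\widehat N(p_t;\Lambda_t),\ p_t\in\Lambda_t,\ |p_t-\bar z_t|\le\delta\Big\}.$$

*Then $1/\operatorname{lip}\Phi(0,\bar y)=\lim_{\delta\downarrow0}\gamma(\delta)$.*

**Proof.** Each admissible family defines a unit Fréchet normal to $\Lambda$ at a point within $\delta$ of $\bar z$. Taking cluster points in Theorem 4.4 gives "$\le$".

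For the opposite inequality, take a unit normal $\eta$ and $W,\delta,\psi,\varepsilon$ from Lemma 3.5. Apply Ekeland's principle to $\Psi:=\psi+c\operatorname{dist}(\cdot,\Lambda)^2$. We obtain $v$ with $\Psi(v)\le\inf\Psi+\varepsilon$ that minimizes $\Psi+\varepsilon\|\cdot-v\|$. For large $c$, this point satisfies the hypotheses of the lemma.

Let $p_t$ be a nearest point to $v_t$ in $\Lambda_t$, and put $w:=v-p$. Then $r:=\|w\|=\operatorname{dist}(v,\Lambda)$ and $\|p-\bar z\|\le2\delta$. The convex function $\psi+c\|\cdot-p\|^2+\varepsilon\|\cdot-v\|$ is also minimal at $v$. Hence some $u^*\in2cr\,\partial\|\cdot\|(w)$ is within $\varepsilon$ of an element of $W\cap Z^*$. As $W$ and $\delta$ shrink, $u^*\to\eta$. In particular, eventually $r>0$ and $u^*/\|u^*\|\in\partial\|\cdot\|(w)$.

For indices with $|w_t|\ge r/2$, put $n_t:=w_t/|w_t|\in\widehat N(p_t;\Lambda_t)$. The convex hull of the $A_t^*n_t$ has distance at least $\gamma(2\delta)$ from the origin. Separation and reflexivity give $y\in\mathbb B_Y$ with $\langle n_t,A_ty\rangle\le-\gamma(2\delta)$ for all these indices. Therefore
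$$\|w+sAy\|\le r-s\gamma(2\delta)+O(s^2)\quad\text{as }s\downarrow0.$$
It follows that $\|A^*u^*\|\ge\gamma(2\delta)\|u^*\|$. Pass to the limit. △

## 5 Coderivative Calculus

Polarity lets us derive nonconvex calculus rules by tangential arguments. We start with inverse images under the metric qualification condition familiar from Ioffe and Outrata [14].

**Theorem 5.1 (normals to inverse images).** *Let $g,A,\Lambda,\bar y,\bar z$ be as in (4.2), and put $\Omega:=g^{-1}(\Lambda)$. Suppose that, for some $\kappa>0$,*

$$\operatorname{dist}(y,\Omega)\le\kappa\operatorname{dist}(g(y),\Lambda)\quad\text{for }y\text{ near }\bar y.\tag{5.1}$$

*Then each $\tau\in N^\sharp(\bar y;\Omega)$ equals $A^\sharp\eta$ for some $\eta\in N^\sharp(\bar z;\Lambda)$ with $\|\eta\|\le\kappa\|\tau\|$. Condition (5.1) holds for some $\kappa$ whenever $\Phi$ is Lipschitz-like around $(0,\bar y)$.*

**Proof.** Let $\|\tau\|=1$ and $\kappa'>\kappa$. Suppose $\tau$ is outside the compact set
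$$N:=\Sigma\cap\{A^\sharp\eta\mid\eta\in N^\sharp(\bar z;\Lambda),\ \|\eta\|\le\kappa'\}.$$
Take $h=h_{K,L}$ from Lemma 2.2 with $\gamma=\kappa/\kappa'$. For a normal $\eta$ with $\|\eta\|\le\kappa'\|A^\sharp\eta\|$ we have $h(A^\sharp\eta)\le0$. For any other normal, $h(A^\sharp\eta)\le\|A^\sharp\eta\|\le\|\eta\|/\kappa'$. Theorem 3.3 thus gives $AK\preceq AL+(1/\kappa')\mathbb B$ for $\Lambda$.

By strict differentiability, for $u\in\Omega$ near $\bar y$, small $t$, and $k\in K$, there is $l\in L$ with
$$\operatorname{dist}\big(g(u+t(k-l)),\Lambda\big)\le t(1/\kappa'+\varepsilon).$$
Now (5.1) gives $K\preceq L+\gamma\mathbb B$ for $\Omega$, contrary to $h(\tau)>\gamma$. Hence $\tau\in N$. Let $\kappa'\downarrow\kappa$ and use compactness.

The last assertion follows from $y\in\Phi(w-g(y))$ for $w\in\Lambda$, with $w$ nearly closest to $g(y)$. △

Closed sets $\Omega_1,\Omega_2$ are *transversal* at a common point $\bar x$ if $(a_1,a_2)\mapsto(\Omega_1-a_1)\cap(\Omega_2-a_2)$ is Lipschitz-like around $((0,0),\bar x)$.

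**Theorem 5.2 (transversality and intersections).** *For closed $\Omega_1,\Omega_2\subset X$ and $\bar x\in\Omega_1\cap\Omega_2$, consider the conditions:*

(a) *$N^\sharp(\bar x;\Omega_1)\cap(-N^\sharp(\bar x;\Omega_2))=\{0\}$;*

(b) *there are $K,L\in\mathcal K(X)$ with $K+\mathbb B\preceq L$ for $\Omega_1$ and $\mathbb B-L\preceq-K$ for $\Omega_2$;*

(c) *the sets are transversal at $\bar x$.*

*In every Banach space, (a)⇔(b)⇒(c), and (c) implies*

$$N^\sharp(\bar x;\Omega_1\cap\Omega_2)\subset N^\sharp(\bar x;\Omega_1)\oplus N^\sharp(\bar x;\Omega_2).\tag{5.2}$$

*If $X$ is superreflexive, all three conditions are equivalent.*

**Proof.** By Theorem 3.3, (b) says that $h_{K,L}\le-1$ on $\Sigma\cap N^\sharp(\bar x;\Omega_1)$ and $h_{K,L}\ge1$ on $\Sigma\cap(-N^\sharp(\bar x;\Omega_2))$. By Lemma 2.2, such a function exists exactly when these compact sets are disjoint. Thus (a)⇔(b).

Put $\Delta x:=(x,x)$. For $\omega\in(X\times X)^\sharp$ with components $\omega_1,\omega_2$, we have $\Delta^\sharp\omega\in\omega_1\oplus\omega_2$. By Theorem 4.4, (c) says that $\Delta^\sharp$ annihilates no nonzero normal to $\Omega_1\times\Omega_2$. This follows from (a) by (2.1) and Proposition 3.4(v). Theorem 5.1 with $g=\Delta$ shows that (c) implies (5.2).

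Let $X$ be superreflexive, and renorm it so that $X^*$ is uniformly convex [8, Chapter IV]. Suppose a unit element $\tau$ violates (a). Let $P_\delta$ and $-Q_\delta$ be the sets of unit Fréchet normals to $\Omega_1$ and $\Omega_2$, respectively, at points within $\delta$ of $\bar x$. By (3.3), $\tau$ lies in the closure of both $P_\delta$ and $Q_\delta$.

Choose a unit norming vector $x_p$ for each $p\in P_\delta$, and let $K$ be their convex hull; compare [5]. Then $\tau[K]=1$. Hence $\langle q,x_p\rangle$ comes arbitrarily close to $1$ with $p\in P_\delta$ and $q\in Q_\delta$. Uniform convexity gives such a pair with $\|p-q\|<\delta$. As $\delta\downarrow0$, the pairs $(p,-q)$ cluster at a nonzero normal to the product that is annihilated by $\Delta^\sharp$. So (c) fails. △

In particular, if arbitrarily small translations make two closed sets disjoint in a fixed neighborhood of $\bar x$, then (a) fails. This is an exact extremal principle without compactness, valid in every Banach space.

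For images we need a weak form of inner semicontinuity. We say that a mapping $S$ *localizes* at $\bar w$ on a nonempty compact set $S_0\subset S(\bar w)$ if, for each neighborhood $V$ of $S_0$, there is a neighborhood $U$ of $\bar w$ with

$$U\cap\operatorname{dom}S\subset\operatorname{cl}S^{-1}(V).$$

Inner semicontinuity at $(\bar w,\bar y)$ gives this with $S_0=\{\bar y\}$. A locally bounded closed-graph mapping with finite-dimensional range localizes on $S(\bar w)$. Unlike the inner semicompactness used in [22], the property requires a compact set of limit points.

**Lemma 5.3 (normals to linear images).** *Let $P$ be a bounded linear operator, and let $w\mapsto\Omega\cap P^{-1}(w)$ localize at $\bar w$ on $S_0$. Then*
$$P^\sharp N^\sharp(\bar w;P\Omega)\subset\bigcup_{x\in S_0}N^\sharp(x;\Omega).$$

**Proof.** The union is closed by Proposition 3.4(i). If it misses $P^\sharp\rho$, Lemma 2.2 and Theorem 3.3 give $K,L$ with $\rho[PK]>\rho[PL]$ and $K\preceq L$ at every point of $S_0$.

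Given $\varepsilon$, compactness makes the inclusion in (3.1) valid for all small $t$ and all $u\in\Omega$ in some neighborhood $V$ of $S_0$. Each $w\in P\Omega$ near $\bar w$ is within $\varepsilon t$ of $P(\Omega\cap V)$. Therefore $PK\preceq PL$ for $P\Omega$ at $\bar w$, and $\rho$ is not a normal. △

**Theorem 5.4 (chain rule).** *Let $G\colon X\rightrightarrows Y$ and $F\colon X\times Y\rightrightarrows Z$ have closed graphs, and put $H(x):=\bigcup_{y\in G(x)}F(x,y)$. Assume that*
$$S(x,z):=\{y\in G(x)\mid z\in F(x,y)\}$$
*localizes at $(\bar x,\bar z)$ on $S_0$, and that for each $\bar y\in S_0$*

$$D^\sharp F(\bar x,\bar y,\bar z)(0)\cap\big(-N^\sharp((\bar x,\bar y);\operatorname{gph}G)\big)=\{0\}.\tag{5.3}$$

*Then, for all $\zeta\in Z^\sharp$,*

$$D^\sharp H(\bar x,\bar z)(\zeta)\subset\bigcup_{\bar y\in S_0}\ \bigcup_{\theta\in D^\sharp F(\bar x,\bar y,\bar z)(\zeta)}\theta_X\oplus D^\sharp G(\bar x,\bar y)(\theta_Y).\tag{5.4}$$

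*If $F=F(y)$, it suffices that $D^\sharp F(\bar y,\bar z)(0)\cap\ker D^\sharp G(\bar x,\bar y)=\{0\}$ for $\bar y\in S_0$, and then*

$$D^\sharp H(\bar x,\bar z)\subset\bigcup_{\bar y\in S_0}D^\sharp G(\bar x,\bar y)\circ D^\sharp F(\bar y,\bar z).\tag{5.5}$$

**Proof.** Put $\Omega_1:=\operatorname{gph}F$, $\Omega_2:=\operatorname{gph}G\times Z$, and $P(x,y,z):=(x,z)$. Then $\operatorname{gph}H=P(\Omega_1\cap\Omega_2)$. Each normal $\nu$ to $\Omega_2$ has $\nu_Z=0$, and $\nu_{X\times Y}$ is normal to $\operatorname{gph}G$. Thus (5.3) implies condition (a) of Theorem 5.2.

Let $\rho$ be normal to $\operatorname{gph}H$ with $\rho_Z=-\zeta$. Lemma 5.3 and (5.2) give $\bar y\in S_0$ and normals $\omega$ to $\Omega_1$ and $\nu$ to $\Omega_2$ with $P^\sharp\rho\in\omega\oplus\nu$. The components of $P^\sharp\rho$ are $\rho_X$, $0$, and $-\zeta$. By (2.1),

$$\rho_X\in\omega_X\oplus\nu_X,\qquad\nu_Y=-\omega_Y,\qquad\omega_Z=-\zeta.$$

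This is (5.4) with $\theta:=\omega_{X\times Y}$. If $F=F(y)$, Proposition 3.4(v) shows that $\omega_X=0$ and that $\omega_{Y\times Z}$ is normal to its graph. The last assertion follows. △

**Corollary 5.5 (zero chain rule and Lipschitzian bounds).** *Retain the closedness and localization assumptions of Theorem 5.4.*

(i) *If $F$ is Lipschitz-like around $(\bar x,\bar y,\bar z)$ for all $\bar y\in S_0$, then*
$$D^\sharp H(\bar x,\bar z)(0)\subset\bigcup_{\bar y\in S_0}D^\sharp G(\bar x,\bar y)(0).$$

(ii) *If $F=F(y)$, the qualification condition for (5.5) holds, and $\operatorname{gph}H$ is locally closed, then*
$$\operatorname{lip}H(\bar x,\bar z)\le\sup_{\bar y\in S_0}\|D^\sharp G(\bar x,\bar y)\circ D^\sharp F(\bar y,\bar z)\|.$$

**Proof.** Combine Theorems 4.1 and 5.4. △

Consider a closed-graph composition in separable Asplund spaces. By Proposition 4.2, assertion (i) contains both the zero chain rule of [22, Theorem 3.2(i)] and the preservation of PSNC. Assertion (ii) requires neither factor to be Lipschitz-like. When both are, it gives the product bound of [22, Theorem 4.2(i)] with no dimension or normality restriction.

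**Theorem 5.6 (sum rule).** *Let $F_1,F_2\colon X\rightrightarrows Y$ have closed graphs. Assume that*
$$(x,y)\mapsto\{(y_1,y_2)\mid y_i\in F_i(x),\ y_1+y_2=y\}$$
*localizes at $(\bar x,\bar y)$ on $S_0$, and that $D^\sharp F_1(\bar x,y_1)(0)\cap(-D^\sharp F_2(\bar x,y_2)(0))=\{0\}$ on $S_0$. Then*

$$D^\sharp(F_1+F_2)(\bar x,\bar y)(\eta)\subset\bigcup_{(y_1,y_2)\in S_0}D^\sharp F_1(\bar x,y_1)(\eta)\oplus D^\sharp F_2(\bar x,y_2)(\eta).$$

**Proof.** Put $\Omega_i:=\{(x,y_1,y_2)\mid y_i\in F_i(x)\}$ and $P(x,y_1,y_2):=(x,y_1+y_2)$. Normals to $\Omega_i$ have zero component in the other $y$-variable, so the hypothesis gives condition (a) of Theorem 5.2. If $\rho$ has components $(\xi,-\eta)$, then $P^\sharp\rho$ has components $(\xi,-\eta,-\eta)$. Apply Lemma 5.3, (5.2), and (2.1). △

We finish this section by identifying the linear parts of completed normals. For locally Lipschitzian $f$, Ioffe's *approximate subdifferential* $\partial_Gf(\bar x)$ consists of the $x^*$ with the following property. For each finite-dimensional subspace $E$ and $\varepsilon>0$, there is $x$ within $\varepsilon$ of $\bar x$ such that $f(x+\cdot)|_E$ has a Fréchet subgradient at zero within $\varepsilon$ of $x^*|_E$.

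We use these known facts [11, 13]. The approximate subdifferential has norm-to-weak\* closed graph, contains zero at local minimizers, and satisfies the sum rule for Lipschitzian functions. For convex functions it is the usual subdifferential. Put
$$N_G(\bar x;\Omega):=\bigcup_{\lambda>0}\lambda\,\partial_Gd(\bar x),\qquad d:=\operatorname{dist}(\cdot,\Omega).$$

**Theorem 5.7 (approximate normals as linear parts).** *For every closed subset of a Banach space,*
$$N_G(\bar x;\Omega)=\{\tau^\flat\mid\tau\in N^\sharp(\bar x;\Omega)\}.$$

**Proof.** Given a unit normal $\tau$, take $W,\delta,\psi,\varepsilon$ from Lemma 3.5. By Ekeland's principle and exact penalization, some $u\in\Omega$ with $\psi(u)\le\inf_\Omega\psi+\varepsilon$ minimizes $\psi+\varepsilon\|\cdot-u\|+(1+\varepsilon)d$. The sum rule shows that $W$ meets $(1+\varepsilon)\partial_Gd(u)+\varepsilon\mathbb B$. Shrinking $W$ and $\delta$ gives $\tau^\flat\in\partial_Gd(\bar x)$.

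Conversely, let $x^*\in\partial_Gd(\bar x)$. Take $E,\varepsilon,x$ and a subgradient $e^*$ from the definition. The epigraph of $d(x+\cdot)|_E$ is the inverse image of $\operatorname{epi}d$ under $(e,\alpha)\mapsto(x+e,\alpha)$. Condition (5.1) holds with $\kappa=2$. Theorem 5.1 gives $\xi\in\partial^\sharp d(x)$ with $\xi^\flat|_E=e^*$, and Theorem 4.1 gives $\|\xi\|\le1$. As $E$ grows and $\varepsilon\downarrow0$, compactness and Proposition 3.4(i) produce $\tau\in\partial^\sharp d(\bar x)$ with $\tau^\flat=x^*$.

It remains to show that $\tau$ is normal to $\Omega$. Let $K\preceq L$ for $\Omega$. For $(x,\alpha)\in\operatorname{epi}d$ near $(\bar x,0)$ and small $t$, choose $u\in\Omega$ with $\|x-u\|\le\alpha+\varepsilon t$. By (3.1), each $k\in K$ admits $l\in L$ with $d(x+t(k-l))\le\alpha+2\varepsilon t$. Hence $K\times\{0\}\preceq L\times\{0\}$ for $\operatorname{epi}d$, and so $\tau[K]\le\tau[L]$. △

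## 6 Marginal Functions

Let $G\colon X\rightrightarrows Y$ be a closed-graph mapping between Banach spaces, let $\varphi\colon X\times Y\to(-\infty,\infty]$ be l.s.c., and let

$$\mu(x):=\inf\{\varphi(x,y)\mid y\in G(x)\}$$

be finite at $\bar x$. We assume that the level mapping

$$S(x,\alpha):=\{y\in G(x)\mid\varphi(x,y)\le\alpha\}\quad\text{localizes at }(\bar x,\mu(\bar x))\text{ on }S_0.\tag{6.1}$$

Thus $S_0$ is a compact set of optimal solutions at $\bar x$. The infimum need not be attained at nearby parameters.

If $X$ is Asplund and $\mu$ is l.s.c. around $\bar x$, then the $\mu$-inner semicontinuity of the solution map assumed in [22] implies (6.1) with $S_0=\{\bar y\}$. This is because points admitting Fréchet subgradients are dense in the graph of $\mu$ [21, Corollary 2.29].

**Theorem 6.1 (subgradients and Lipschitz continuity of marginal functions).** *Assume (6.1).*

(i) *If $\partial^\sharp_\infty\varphi(\bar x,\bar y)\cap(-N^\sharp((\bar x,\bar y);\operatorname{gph}G))=\{0\}$ for all $\bar y\in S_0$, then*
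$$\partial^\sharp\mu(\bar x)\subset\bigcup_{\bar y\in S_0}\ \bigcup_{\theta\in\partial^\sharp\varphi(\bar x,\bar y)}\theta_X\oplus D^\sharp G(\bar x,\bar y)(\theta_Y).$$
*The same inclusion holds with $\partial^\sharp_\infty$ in place of $\partial^\sharp$ on both sides.*

(ii) *If $\varphi$ is Lipschitzian around $(\bar x,\bar y)$ for all $\bar y\in S_0$, then*
$$\partial^\sharp_\infty\mu(\bar x)\subset\bigcup_{\bar y\in S_0}D^\sharp G(\bar x,\bar y)(0).\tag{6.2}$$

(iii) *If, in addition to the assumption in (ii), $\mu$ is l.s.c. around $\bar x$ and the right side of (6.2) is $\{0\}$, then $\mu$ is Lipschitzian around $\bar x$, and*
$$\operatorname{lip}\mu(\bar x)\le\sup\big\{\|\theta_X\|+\|\xi\|\ \big|\ \bar y\in S_0,\ \theta\in\partial^\sharp\varphi(\bar x,\bar y),\ \xi\in D^\sharp G(\bar x,\bar y)(\theta_Y)\big\}.$$

**Proof.** Apply Theorem 5.4 with $F=E_\varphi$. The graph of $H$ lies between the strict epigraph and the epigraph of $\mu$, and it contains $(\bar x,\mu(\bar x))$. It therefore has the same closure as $\operatorname{epi}\mu$, and the same completed normals at this point. Taking $\zeta=1$ and $\zeta=0$ gives (i).

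In (ii), Theorem 4.1 gives $\partial^\sharp_\infty\varphi(\bar x,\bar y)=\{0\}$, so (i) applies and yields (6.2). Assertion (iii) follows from (i), (ii), Theorem 4.1(ii), and the norm inequality in (2.1). △

Inclusion (6.2) is the counterpart, in arbitrary Banach spaces, of the singular subdifferential estimate in [22, Theorem 5.2]. It records norms as well as weak\* limits, so no separate compactness argument is needed to deduce Lipschitz continuity. When the feasible sets are given by (4.2), Theorem 4.4 decides in terms of $A$ and $\Lambda$ whether its right side is trivial.
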